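# Critical numbers of knots for penalized splines for functional data

Claude

*Autonomous unpublished manuscript*

For functional data on a common grid, the theory of penalized splines requires the ratio of the number of knots to the number of grid points to be sufficiently small. We determine which limiting ratios are admissible when the penalty may be arbitrarily weak. For the mean function the only exception is 1. For the covariance function the exceptions are $2/3, 4/5, 6/7,\ldots$ and 1. We find the exact order of the variance near each of these fractions. For cubic splines on $N$ grid points, one additional knot can reduce the integrated variance by a factor of order $N^4$. As the ratio increases to 1, the variance of the mean estimator grows first logarithmically and then exponentially, and we obtain both constants.

*Keywords:* common design; Euler–Frobenius polynomials; functional data analysis; penalized splines; sandwich smoother

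## 1. Introduction

Penalized splines [10] are a standard tool for estimating the mean and covariance functions of functional data. Their convergence rates were established by Xiao [17]. When $n$ curves are observed at the same $N$ points and the target has $q$ derivatives, the squared error is of order $N^{-2q}+n^{-1}$, which is minimax optimal for the mean [5].

Unless the grid is ultra-dense, this rate needs the number $K$ of basis functions to be proportional to $N$. Yet Assumption 3(c) of [17] requires $K\le c_0N$ for an unspecified small $c_0$, both for the mean and for the covariance. Within that range, a small smoothing parameter has no effect on the rate. We ask how large $c_0$ can be, whether the answer is the same for the two functions, and what happens beyond it.

The usual analyses of regression and penalized splines [6,11,16,20] compare the empirical Gram matrix with its integral version. This needs many design points in each knot interval, so it cannot answer these questions. The optimal covariance rates of [3] are attained by local polynomials, which have no knots. On the whole line, splines are stably determined by samples whose gaps are uniformly smaller than the knot spacing [1]. For some related Gabor systems the stability constant decays linearly near the critical density [4,13]. We shall see that a finite interval behaves quite differently.

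The paper makes three contributions. First, we identify all critical ratios. For the mean, every $c_0<1$ is admissible and $c_0=1$ is not. For the covariance, the threshold is $2/3$. Larger ratios are admissible again, except near the points $2k/(2k+1)$ and 1. A variance peak at the interpolation threshold is familiar [2]. The infinitely many earlier peaks are caused by leaving out the diagonal of the sample covariance matrix, and to our knowledge they have not been noticed.

Second, we give matching upper and lower bounds for the variance of the covariance estimator at all ratios away from 1. They describe the height and shape of each peak and the penalty needed to remove it.

Third, we describe the variance of the mean estimator as $K/N$ increases to 1. It has a logarithmic part from the interior and an exponential part from the boundary. The second part takes over when $N-K$ falls below $\kappa_mN/\log N$, for an explicit constant $\kappa_m$. This is a spline counterpart of the instability of polynomials on equally spaced points [7].

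The proofs use Schoenberg's exponential splines [14] and the classical device of imputing missing cells [19]. That slowly varying band matrices can have exponentially small singular values is known from [15]. For the spline design matrix we determine the smallest singular value up to a constant factor.

### 1.1. Functional data model

We observe
$$Y_{ij}=\mu(T_j)+X_i(T_j)+\epsilon_{ij},\qquad T_j=(j-1/2)/N,\qquad 1\le i\le n,\quad 1\le j\le N,$$
with $n\ge2$. Here $\mu$ is the mean function on $\mathcal T=[0,1]$, the $X_i$ are centered random functions with covariance function $\sigma$, and the $\epsilon_{ij}$ are errors. This is the fixed common design of [17].

### 1.2. Notation

For matrices, a prime denotes transposition. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for vector norms, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_{\max}$ for the largest absolute entry. The $j$th unit vector is $\mathbf e_j$, and $\circ$ is the entrywise product. The class $\mathcal C^q$ consists of functions with continuous partial derivatives up to total order $q$.

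Positive constants $c,C$ may change from line to line. They never depend on $n$, $N$, the number of knots or the smoothing parameter. We write $a\preceq b$ if $a\le Cb$ for all large $N$, and $a\simeq b$ if also $b\preceq a$. For symmetric matrices these relations refer to the semidefinite order.

### 1.3. Organization of the paper

Section 2 defines the estimators. Sections 3 and 4 state the results for the mean and the covariance. The Appendix contains all proofs.

## 2. Penalized spline estimators

### 2.1. Mean function estimation

Let $M$ be the B-spline of order $m$ with knots $0,1,\ldots,m$. With $J$ equal knot intervals in $\mathcal T$ there are $K=J+m-1$ basis functions $B_k(t)=M(k-Jt)$, collected in the vector $B(t)$. Put
$$\rho=J/N,\qquad x_j=JT_j=(j-1/2)\rho,\qquad A=\{M(k-x_j)\}_{j\le N,\,k\le K}.$$
Let $D$ be the $q$th order difference matrix, $P=D'D$, and $\bar Y$ the vector of pointwise sample means. Minimizing $\|\bar Y-A\theta\|_2^2+\nu\theta'P\theta$ gives
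$$\widehat\mu(t)=B(t)'L\bar Y,\qquad L=H^{-1}A',\qquad H=A'A+\nu P.$$
If $\lambda$ is the usual smoothing parameter, which multiplies a discretized integral of the squared $q$th derivative, then $\nu=\lambda NJ^{2q-1}$.

### 2.2. Covariance function estimation

Let $\widetilde\Sigma$ be the $N\times N$ sample covariance matrix, with divisor $n-1$. Its diagonal is biased by the errors and is left out. The estimator is $\widehat\sigma(s,t)=B(s)'\widehat\Theta B(t)$, where $\widehat\Theta$ minimizes
$$\sum_{a\ne b}\{\widetilde\Sigma_{ab}-(A\Theta A')_{ab}\}^2+\operatorname{vec}(\Theta)'\{\nu A'A\otimes P+\nu P\otimes A'A+\nu^2P\otimes P\}\operatorname{vec}(\Theta).\tag{2.1}$$
This is the version of the sandwich smoother [18] studied in [17], with residuals taken from the sample means. We normalize the sum of squares by $N^2$ in place of $N(N-1)$, which keeps the product form exact.

For both estimators, $\nu=0$ means the limit as $\nu\downarrow0$. It is the least squares estimator whenever that estimator is unique.

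## 3. Asymptotic properties of mean function estimator

**Assumption 1.** The $X_i$ are independent and identically distributed, with $\sup_t\mathbb EX_i(t)^4<\infty$. The $\epsilon_{ij}$ are independent and identically distributed and independent of the $X_i$. They have mean zero, variance $\sigma_\epsilon^2>0$ and a finite fourth moment.

**Assumption 2.** The integers $m\ge3$ and $1\le q\le m$ are fixed, $N\to\infty$, the ratio $\rho$ stays in a compact subset of $(0,\infty)$, and $0\le\nu\le1$.

Thus $\nu\simeq\lambda K^{2q}$ is bounded, so that the effective bandwidth is the knot spacing.

**Theorem 3.1 (Mean function: admissible ratios).** *Suppose that Assumptions 1–2 hold and $|\rho-1|+\nu$ is bounded away from zero. If $\mu\in\mathcal C^q(\mathcal T)$, then*
$$\sup_t\mathbb E\{\widehat\mu(t)-\mu(t)\}^2\preceq N^{-2q}+n^{-1}.$$

We next let $\rho$ increase to 1. The errors contribute exactly $\sigma_\epsilon^2V/n$ to $\mathbb E\|\widehat\mu-\mu\|_{L_2}^2$, where
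$$V=\int_0^1\|L'B(t)\|_2^2\,dt.$$
To describe $V$, define
$$Z(v,z)=\sum_{l\in\mathbb Z}M(v+l)z^l,\qquad v_*=(m-1)/2.$$
For $0<v\le1$, $Z(v,\cdot)$ is a multiple of an Euler–Frobenius polynomial, and its zeros are simple and negative. Denote them by $-r(v),-r(v+1),\ldots$ in order of increasing modulus. This defines a function $r$ on $(0,m-1)$. It is increasing and $r(v_*)=1$; see Lemma A.4. Put
$$\kappa_m=2\int_{1/2}^{v_*}\log\frac1{r(v)}\,dv,\qquad a_m=\frac{\int_0^1Z(v,-1)^2\,dv}{2\,|\partial_vZ(v_*,-1)\,\partial_zZ(v_*,-1)|}.$$
For quadratic splines, $v=(r+\sqrt r)/(1+r)$ on $(0,1]$, which gives $\kappa_3=\pi/2-\log2$; also $a_3=1/15$. For cubic splines, $a_4=34/525$, and numerical integration gives $\kappa_4\approx2.76$.

**Theorem 3.2 (Smallest eigenvalue of the Gram matrix).** *Let $m\ge3$, $K\le N$ and $\delta=N/J-1\to0$. Then*
$$\lambda_{\min}(A'A)\simeq s_\delta:=\delta^{1/2}e^{-\kappa_m/\delta}.$$

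**Theorem 3.3 (Mean function: variance near the critical ratio).** *Suppose that Assumption 2 holds, $K\le N$ and $\delta\to0$. Then*
$$\frac{c\,s_\delta}{N(s_\delta+\nu)^2}-C\ \le\ V-a_m\log\frac1{\delta+\nu}\ \le\ \frac{C}{N(s_\delta+\nu)}+C.$$

For $\nu\le s_\delta$, both fractions have order $N^{-1}\delta^{-1/2}e^{\kappa_m/\delta}$. Table 1 lists the resulting cases. With $K=N$ cubic B-splines, for example, $V$ grows roughly like $e^{0.92N}$.

**Table 1.** The variance factor $V$ for $\nu=0$ and $K\le N$

| Oversampling $\delta$ | $V$ |
|---|---|
| bounded away from 0 | $O(1)$ |
| $\delta\to0$ and $\liminf\delta\log N>\kappa_m$ | $a_m\log(1/\delta)+O(1)$ |
| $\delta\log N\to b\in(0,\kappa_m)$ | $N^{\kappa_m/b-1+o(1)}$ |
| $K=N$ | $\simeq N^{-1/2}e^{\kappa_mN/(m-1)}$ |

A penalty $\nu\ge1/N$ removes the exponential term. Only a penalty of order one removes the logarithm, and Theorems 3.1 and 3.3 give the following criterion.

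**Corollary 3.1.** *Suppose that Assumptions 1–2 hold, $\mu\in\mathcal C^q(\mathcal T)$, $K\le N$ and $n\preceq N^{2q}$. Then $\mathbb E\|\widehat\mu-\mu\|_{L_2}^2=O(n^{-1})$ if and only if $1-K/N+\nu$ is bounded away from zero for large $N$.*

## 4. Asymptotic properties of covariance function estimator

Let $\rho_k=2k/(2k+1)$ for $k\ge0$. For $\rho<1$, let $j_0$ be the integer with $\rho_{j_0-1}\le\rho<\rho_{j_0}$, and put
$$\eta=(\rho_{j_0}-\rho)^{m-1},\qquad\Lambda=1+\frac{\eta}{\eta^2+\nu}.$$
For $\rho>1$, put $\Lambda=1$.

**Theorem 4.1 (Covariance function: exact order of the variance).** *Suppose that Assumptions 1–2 hold and $\rho$ is bounded away from 1. Then*
$$\sup_{s,t}\operatorname{var}\widehat\sigma(s,t)\simeq\frac{\Lambda^2}{n},\qquad\iint\operatorname{var}\widehat\sigma(s,t)\,ds\,dt\simeq\frac1n\Big(1+\frac{\Lambda^2}{N^2}\Big).$$
*If $\sigma\in\mathcal C^q(\mathcal T^2)$, then also*
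$$\mathbb E\|\widehat\sigma-\sigma\|_{L_2}^2\preceq(1+\Lambda^2/N^2)(N^{-2q}+n^{-1}).$$

The peaks lie just to the left of the $\rho_k$. When $\rho$ is slightly below $2/3$, the second design point barely enters the support of $B_1$. Since $\widetilde\Sigma_{11}$ is left out, the corner coefficient is fitted from almost no information. Once $\rho\ge2/3$, the data do not involve that coefficient at all, and the penalty determines it stably, even in the limit $\nu\downarrow0$. Table 2 shows the effect.

**Table 2.** Order of the variance of $\widehat\sigma$ for $\nu=0$ and $N\equiv2\pmod3$

| $J$ | Maximal variance | Integrated variance |
|---|---|---|
| $\lfloor0.6N\rfloor$ | $1/n$ | $1/n$ |
| $(2N-1)/3$ | $N^{2m-2}/n$ | $N^{2m-4}/n$ |
| $(2N-1)/3+1$ | $1/n$ | $1/n$ |

For cubic splines with $N\ge n^{1/4}$, the $L_2$ risk in the middle row does not even tend to zero.

Call $\rho_\infty\in(0,\infty)$ *admissible* for an estimator if its integrated variance is $O(n^{-1})$ along every sequence with $N\to\infty$, $\rho\to\rho_\infty$ and $0\le\nu\le1$.

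**Corollary 4.1 (Critical ratios and the required penalty).** *Suppose that Assumptions 1–2 hold.*

*(a) The only inadmissible ratio for $\widehat\mu$ is 1. The inadmissible ratios for $\widehat\sigma$ are exactly $2/3,4/5,6/7,\ldots$ and 1.*

*(b) Let $\rho$ range over a compact subinterval of $(0,1)$ with $2/3$ in its interior. The integrated variance of $\widehat\sigma$ is $O(n^{-1})$ uniformly over this range if and only if $\nu\succeq N^{-2}$. The maximal variance has this property if and only if $\nu\succeq1$.*

These fractions reflect the half step between the boundary and the first design point. We do not determine the exact order of the variance as $\rho\to1$ for the covariance, or for the mean when $K>N$.

## Appendix: Technical proofs

**Notation.** For a sequence $\theta$, let $g_\theta(x)=\sum_k\theta_kM(k-x)$. Vectors in $\mathbb R^K$ are extended by zero. Define $x_j=(j-1/2)\rho$ for all $j\in\mathbb Z$, and let $\mathbb A\theta=\{g_\theta(x_j)\}_{j\in\mathbb Z}$. The problem is invariant under the reflection $j\mapsto N+1-j$, $k\mapsto K+1-k$.

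When $\delta=1/\rho-1$ is small and positive, put $\ell=\lceil\delta^{-1/2}\rceil$ and $v_k=1/2+k\delta$. Then
$$x_{k+i}=k+\rho(i-v_k),\qquad g_\theta(k-v)=\sum_lM(v+l)\theta_{k+l}.\tag{A.1}$$
So near the knot $k$, the design is close to the lattice $\mathbb Z-v_k$.

The estimators are rational functions of $\nu$ and our bounds are uniform in $\nu$. It therefore suffices to treat $\nu>0$. We use four known facts.

**(F1)** (Schoenberg–Whitney; see [13], Theorem 2.2.) For $y_1<\cdots<y_h$ and integers $k_1<\cdots<k_h$, the matrix $\{M(k_i-y_j)\}$ is invertible if and only if its diagonal entries are positive.

**(F2)** ([9].) If a matrix has bounded bandwidth, and it and its inverse have bounded operator norms, then the $(k,l)$ entry of the inverse is at most $Ce^{-c|k-l|}$ in modulus.

**(F3)** ([12], Appendix A; see also [14].) For $m\ge2$ and $0<v\le1$, the polynomial $Z(v,\cdot)$ has only simple negative zeros. Its degree is $m-1$ for $v<1$ and $m-2$ for $v=1$.

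**(F4)** ([8,14].) The matrix $G=J\int_0^1BB'$ satisfies $G\simeq I$. There is a finite sequence $(\alpha_i)$ such that $\theta_k=\sum_i\alpha_if(k-i)$ gives $g_\theta=f$ for every polynomial $f$ of degree below $m$.

Apply the scheme in (F4), and its tensor product, to $\mathcal C^q$ extensions of $\mu$ and $\sigma$. Taylor's formula gives a vector $\beta$ and a symmetric matrix $\Theta_0$ such that
$$\sup|\mu-B'\beta|+\|D\beta\|_{\max}\preceq N^{-q},\qquad\sup|\sigma-B'\Theta_0B|+\|D\Theta_0\|_{\max}\preceq N^{-q}.\tag{A.2}$$

### A.1. Proofs of theorems for mean function estimation

**Proof of Theorem 3.1.** We have
$$L\bar Y-\beta=L(\bar Y-A\beta)-\nu H^{-1}P\beta.$$
Each entry of $\bar Y-A\beta$ has root mean square $O(n^{-1/2}+N^{-q})$, and $\|P\beta\|_{\max}\preceq N^{-q}$. By Lemma A.3, $L$ and $\nu H^{-1}$ have bounded absolute row sums. The $B_k$ are nonnegative and sum to one, so Minkowski's inequality gives the result. The same argument gives $\operatorname{var}\widehat\mu(t)\preceq n^{-1}$. □

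**Proof of Theorem 3.2.** Let $k_*$ be the first integer with $v_{k_*}>v_*+m\delta$, so that $k_*\simeq1/\delta$. Call $\{1,\ldots,k_*-1\}$ the left layer, its reflection the right layer, and $\{k_*,\ldots,K+1-k_*\}$ the bulk.

We have $v_{K+1-k}=N-J+1+m\delta-v_k$. Hence the bulk values of $v_k$ lie in $(v_*,N-J+1-v_*)$ and come within $O(\delta)$ of both ends. The length of this interval is the positive integer $N-K+1$. Consequently, for $k$ in the bulk, the index $k^\circ$ of Lemma A.6 is also in the bulk.

Since $\log r$ has a positive continuous derivative, Riemann summation gives
$$\prod_{h=1}^{k_*-1}r(v_h)\simeq e^{-\kappa_m/(2\delta)}.\tag{A.3}$$

*Lower bound.* Let $\Gamma$ be a large constant, with $\Gamma\le\delta^{-1/2}$. Until $\Gamma$ is fixed, no constant depends on it. Define weights by $f_k=1$ in the bulk, by
$$f_k=e^{\Gamma\delta}f_{k+1}/r(v_k)$$
in the left layer, and by reflection in the right layer. They have two properties.

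- For $|i|\le2\ell$ and $1\le k+i\le K$, we have $f_{k+i}\simeq f_kr(v_k)^i$ if $k$ is in the left layer, and $f_{k+i}\simeq1$ if $k$ is in the bulk. Indeed, the increments of $\log f$ over this range differ from $\log r(v_k)$, or from 0, by $O(\delta^{1/2})$.
- In the left layer, $f_k\ge c\exp\{c\delta(k_*-k)^2\}$. Hence $\sum_{k<k_*}f_k^{-2}\preceq\delta^{-1/2}$.

Fix $\theta\in\mathbb R^K$. Put $y_k=|\theta_k|/f_k$ for $1\le k\le K$, and
$$\phi_k=f_k^{-1}\max\{|g_\theta(x_j)|:k-1<x_j\le k\},\qquad1\le k\le J.$$
Extend both by zero. Then $\|f\phi\|_2\le\|A\theta\|_2$, and $\|\phi\|_2\preceq\|A\theta\|_2$.

Apply Lemma A.5 with $v=u=v_k$ in the left layer and with $u=v_*$ in the bulk. Only the points $x_1,\ldots,x_N$ occur. For if $v_k\le1$, the terms with $i<0$ are absent, and otherwise $k>1/(2\delta)\gg\ell$. By the first property of the weights,
$$|\theta_{k+1}+r(v)\theta_k|\le f_kh_k,\qquad h_k=C\sum_ie^{-\gamma|i|}(\phi_{k+i}+\delta y_{k+i}).\tag{A.4}$$
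In the bulk this holds for every $v\equiv v_k\pmod1$ with $|v-v_*|\le2/3$. Lemma A.6(a) and the Cauchy–Schwarz inequality give, for $k$ in the bulk,
$$y_k\le C\sum_ie^{-c\delta(i-k)^2}h_i\le C\delta^{-1/4}\|A\theta\|_2+C\delta^{1/2}\|y\|_{\max}.\tag{A.5}$$

In the left layer, (A.4) gives $y_k\le e^{-\Gamma\delta}y_{k+1}+Ch_k$. Iterating up to $k_*$,
$$y_k\le y_{k_*}+C\sum_{i<k_*}\phi_i+C\|\phi\|_{\max}+C\Gamma^{-1}\|y\|_{\max}.$$
By the second property, $\sum_{i<k_*}\phi_i\preceq\delta^{-1/4}\|A\theta\|_2$. Reflection covers the right layer. Thus
$$\|y\|_{\max}\le C\delta^{-1/4}\|A\theta\|_2+C(\delta^{1/2}+\Gamma^{-1})\|y\|_{\max}.$$
Fixing $\Gamma$ large enough, we obtain $\|y\|_{\max}\preceq\delta^{-1/4}\|A\theta\|_2$.

We have $r(v_h)\le1-c$ for $h\le k_*/2$, and $r(v_h)\le1+C\delta$ in the rest of the left layer. So $f_k\preceq f_1e^{-ck}$ there, and $f_1^2\simeq e^{\kappa_m/\delta}$ by (A.3). The two layers therefore contribute at most $Cs_\delta^{-1}\|A\theta\|_2^2$ to $\|\theta\|_2^2$.

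Let $Y_{\rm b}$ be the Euclidean norm of $\theta$ over the bulk. The first inequality in (A.5) and Young's inequality give
$$Y_{\rm b}\preceq\delta^{-1/2}\big\{\|A\theta\|_2+\delta(Y_{\rm b}+\delta^{-1/2}\|y\|_{\max})\big\}.$$
Hence $Y_{\rm b}\preceq\delta^{-1/2}\|A\theta\|_2$, and $\|\theta\|_2^2\preceq s_\delta^{-1}\|A\theta\|_2^2$.

*Upper bound.* We construct a spline that vanishes at all design points of the left layer. Let $k_1=k_*+2\ell$. For $j\in\mathbb Z$, let $\bar v_j$ be $v_j$ truncated to $[v_1,v_{k_1}]$. Define $p_1=1$ and $p_{j+1}=-r(\bar v_j)p_j$, and put
$$(\mathcal My)_j=\sum_lM(\rho\bar v_j+l)\frac{p_{j+l}}{p_j}\,y_{j+l}.$$
By (A.1), $g_{py}(x_j)=p_j(\mathcal My)_j$ for $1\le j\le k_1$.

Write $Z(v,-r(v)z)=(z-1)Q(v,z)$. By Lemma A.4, the Laurent polynomial $Q(v,\cdot)$ has no zero on the unit circle. Let $\mathcal Q_{j,j+l}$ and $\mathcal R_{j,j+l}$ be the $l$th Laurent coefficients of $Q(\bar v_j,\cdot)$ and $1/Q(\bar v_j,\cdot)$ on that circle. Since $p_{j+l}/p_j=\{-r(\bar v_j)\}^l+O(\delta)$ for bounded $l$,
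$$\mathcal M=\mathcal Q\Delta+\mathcal E,$$
where $(\Delta y)_j=y_{j+1}-y_j$ and $\mathcal E$ is banded with entries $O(\delta)$. By Cauchy's estimate, the coefficients of $1/Q$ and their $v$-derivatives decay exponentially. Therefore
$$|(\mathcal Q\mathcal R-I)_{jk}|\le C\delta e^{-c|j-k|}.$$

Use the norm $\sup_j|y_j|e^{-\Gamma\delta|j|}$, with a new large constant $\Gamma$. Define the summation operator $\mathcal S$ by $\Delta\mathcal S=I$ and $(\mathcal Sy)_1=0$. Its norm is at most $C/(\Gamma\delta)$. Hence $\mathcal M\mathcal S\mathcal R=I+O(\delta+\Gamma^{-1})$ has a bounded inverse. For the constant sequence $\mathbf 1$ we have $\mathcal M\mathbf 1=\mathcal E\mathbf 1=O(\delta)$. It follows that
$$y=\mathbf 1-\mathcal S\mathcal R(\mathcal M\mathcal S\mathcal R)^{-1}\mathcal M\mathbf 1$$
satisfies $\mathcal My=0$, $y_1=1$, and $|y_j|\le C$ for $1\le j\le k_1+m$.

Let $\chi_k$ equal 1 for $k\le k_*$, decrease linearly to 0 at $k_*+\ell$, and vanish afterwards. Put $\theta_k=\chi_kp_ky_k$ for $1\le k\le K$. Then $\|\theta\|_2\ge1$. The entry $(A\theta)_j$ vanishes unless $k_*-m\le j\le k_*+\ell+m$. For those $j$,
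$$|(A\theta)_j|=\Big|\sum_kM(k-x_j)(\chi_k-\chi_j)p_ky_k\Big|\preceq|p_{k_*}|/\ell,$$
because $|p_k|\simeq|p_{k_*}|$ for $|k-k_*|\le2\ell$. By (A.3), $\|A\theta\|_2^2\preceq p_{k_*}^2/\ell\simeq s_\delta$. □

**Proof of Theorem 3.3.** Let $\widetilde A$ consist of columns $1,\ldots,K$ of $\mathbb A$. Put
$$\tau=\delta+\nu,\qquad\widetilde H=\widetilde A'\widetilde A+\nu P,\qquad F_\tau=\widetilde A'\widetilde A+\tau I.$$
The matrix $\widetilde H-H$ is positive semidefinite and has bounded rank. Lemmas A.1 and A.6(b) give $\widetilde H\simeq F_\tau$, and $\|\widetilde H-F_\tau\|_{\rm op}\preceq\tau$. By (F4) and Lemma A.7,
$$\tau\operatorname{tr}\widetilde H^{-2}\preceq\tau\operatorname{tr}F_\tau^{-2}\preceq\operatorname{tr}\{G(F_\tau^{-1}-F_{2\tau}^{-1})\}=O(J).$$
The resolvent identity and Lemma A.7 now give
$$\operatorname{tr}(G\widetilde H^{-1})=J\{a_m\log(1/\tau)+O(1)\},\qquad\nu\operatorname{tr}(G\widetilde H^{-1}P\widetilde H^{-1})=O(J).\tag{A.6}$$

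Theorem 3.2 and Lemma A.1 give $\lambda_{\min}(H)\simeq s_\delta+\nu$. Let $\Xi=AH^{-1}G^{1/2}$, so that $JV=\|\Xi\|_F^2$. Since $H^{-1}-\widetilde H^{-1}$ has bounded rank,
$$JV\le\operatorname{tr}(GH^{-1})\le\operatorname{tr}(G\widetilde H^{-1})+C/(s_\delta+\nu).$$
This proves the upper bound.

For the lower bound, let $\widetilde\Xi=\widetilde A\widetilde H^{-1}G^{1/2}$. Then $\|\widetilde\Xi\|_{\rm op}^2\preceq1/\tau\le J$, and (A.6) gives $\|\widetilde\Xi\|_F^2=J\{a_m\log(1/\tau)+O(1)\}$. Let $\Pi_0$ be the orthogonal projection onto the kernel of $(\widetilde H-H)\widetilde H^{-1}G^{1/2}$. This kernel has bounded codimension, and $\|\Xi y\|_2=\|\widetilde\Xi y\|_2$ on it. Hence
$$JV=\|\Xi\Pi_0\|_F^2+\|\Xi(I-\Pi_0)\|_F^2\ge\|\widetilde\Xi\|_F^2+\|\Xi\|_{\rm op}^2-CJ.$$
Finally, $\|\Xi\|_{\rm op}^2\succeq\lambda_{\min}(A'A)\|H^{-1}\|_{\rm op}^2\simeq s_\delta/(s_\delta+\nu)^2$. □

### A.2. Proofs of theorems for covariance function estimation

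**Proof of Theorem 4.1.** Put $S=AL$, $R=I-S$ and $z_j=\sum_{a\ne j}|S_{ja}|$. We have $0\le S\le I$, so
$$\sum_aS_{ja}^2\le1-R_{jj}.\tag{A.7}$$
Also $RA=\nu L'P$. Let $\Pi$ be the orthogonal projection onto the range of $A$, and $\pi_j=\|(I-\Pi)\mathbf e_j\|_2$. If $\rho<1$, call $j_0$ and $N+1-j_0$ *exceptional*. All other indices, and all indices if $\rho>1$, are *regular*.

*Step 1: the rows of $R$.* We claim that
$$R_{jj}\simeq\pi_j^2+\nu,\qquad z_j\preceq\pi_j+\nu.\tag{A.8}$$
We have $R_{jj}=\min_\theta\{\|\mathbf e_j-A\theta\|_2^2+\nu\theta'P\theta\}\ge\pi_j^2$. By Lemma A.1 with row $j$ deleted, the same minimum is at least $\nu\min_u\{(1-u)^2+cu^2\}\succeq\nu$.

By Lemmas A.2(a) and A.3, $\Pi\mathbf e_j=Au$ for some $u$ with $\|u\|_1\le C$. Thus
$$R\mathbf e_j=(I-\Pi)\mathbf e_j+\nu L'Pu.$$
The last term has $\ell_1$ norm $O(\nu)$. The first has $\ell_1$ norm $O(\pi_j)$. This is clear if $\pi_j=0$ and follows from Lemma A.3 if $\pi_j\simeq1$. In the remaining case it follows from (A.12) below. This proves (A.8).

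By Lemma A.2, regular indices satisfy $z_j\preceq R_{jj}$. Exceptional indices satisfy $R_{jj}\simeq\eta^2+\nu$ and $z_j\preceq\eta+\nu$. For them, $z_j\preceq\Lambda R_{jj}$ and $\Lambda z_j\preceq1$.

*Step 2: imputing the diagonal.* Replace $\widetilde\Sigma$ in (2.1) by a symmetric matrix $E$ with zero diagonal, and let $d$ be the diagonal of $A\widehat\Theta A'$. The normal equations read $H\widehat\Theta H=A'(E+\operatorname{diag}d)A$. Therefore
$$\widehat\Theta=L(E+\operatorname{diag}d)L',\qquad(I-S\circ S)d=\operatorname{diag}(SES).\tag{A.9}$$
By (A.7) and (A.8), $I-S\circ S$ is strictly diagonally dominant and positive definite, so the solution is unique.

Since $E$ has zero diagonal, $|(SES)_{jj}|\preceq z_j\|E\|_{\max}$. Take the row of (A.9) at which $|d_j|$ is largest. By (A.7), $R_{jj}|d_j|\preceq z_j\|E\|_{\max}$, and so $\|d\|_{\max}\preceq\Lambda\|E\|_{\max}$.

Next take the row at which $|d_j|$ is largest among the regular indices. For exceptional $a$,
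$$S_{ja}^2|d_a|\le z_jz_a|d_a|\preceq z_j\|E\|_{\max}.$$
The same argument now gives $|d_j|\preceq\|E\|_{\max}$ for all regular $j$.

*Step 3: upper bounds.* Let $l_a(t)=B(t)'L\mathbf e_a$. Lemma A.3 gives $|l_a|\le C$ and $\int l_a^2\preceq1/N$. By Step 2, $\widehat\sigma(s,t)$ is a linear combination of the $\widetilde\Sigma_{ab}$, $a<b$, whose absolute weights sum to at most
$$C+C\Lambda\sum_{a\text{ exceptional}}|l_a(s)l_a(t)|.\tag{A.10}$$
Each such $\widetilde\Sigma_{ab}$ is unbiased and has variance $O(1/n)$. Minkowski's inequality gives both upper bounds for the variance.

For the bias, let $\Sigma_0=A\Theta_0A'$. By (A.2), $\sigma(T_a,T_b)-(\Sigma_0)_{ab}=O(N^{-q})$, and (A.10) controls the effect of this difference. For the data $\Sigma_0$, (A.9) becomes
$$\widehat\Theta=L(\Sigma_0+\operatorname{diag}d^0)L',\qquad(I-S\circ S)d^0=-\operatorname{diag}(R\Sigma_0S+\Sigma_0R).$$
The matrix $R\Sigma_0=\nu L'P\Theta_0A'$ has entries $O(\nu N^{-q})$, and $R_{jj}\succeq\nu$. Hence $\|d^0\|_{\max}\preceq N^{-q}$. Since $LA=I-\nu H^{-1}P$, Lemma A.3 also gives $\|L\Sigma_0L'-\Theta_0\|_{\max}\preceq N^{-q}$. The bound on the risk follows.

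*Step 4: lower bounds.* For symmetric weights $w_{ab}$,
$$\operatorname{var}\sum_{a\ne b}w_{ab}\widetilde\Sigma_{ab}\ge\frac{2\sigma_\epsilon^4}{n-1}\sum_{a\ne b}w_{ab}^2.\tag{A.11}$$
To see this, condition on the $X_i$. The products $\epsilon_{ia}\epsilon_{i'b}$, $a<b$, are orthogonal to one another and to all affine functions of the errors. Their contribution to the variance is the right side of (A.11). It is therefore enough to find matrices $E$ with $\|E\|_F=\sqrt2$ that give large fitted values.

Take $E=\mathbf e_a\mathbf e_b'+\mathbf e_b\mathbf e_a'$ with $a\ne b$, and put $u_j=S_{aj}S_{bj}$. By (A.9), the fitted value at $(T_a,T_b)$ is
$$S_{aa}S_{bb}+S_{ab}^2+2u'(I-S\circ S)^{-1}u.$$
This is at least $c$, because $S_{aa}\ge\|A'\mathbf e_a\|_2^2/\|H\|_{\rm op}\ge c$. Thus $\operatorname{var}\widehat\sigma(T_a,T_b)\succeq1/n$ for all $a\ne b$.

Now suppose that $\Lambda$ exceeds a large constant, and put $j=j_0$. Write $S\mathbf e_j=S_{jj}\mathbf e_j+\zeta w$, where $\zeta\ge0$ and $w$ is a unit vector orthogonal to $\mathbf e_j$. Then
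$$\zeta^2+R_{jj}^2=\|R\mathbf e_j\|_2^2\ge\pi_j^2\simeq\eta^2,\qquad R_{jj}\simeq\eta/(\Lambda-1).$$
So $\zeta\succeq\eta$ and $S_{jj}\ge1/2$. Also $\zeta^2\le R_{jj}$ by (A.7). For $E=\mathbf e_jw'+w\mathbf e_j'$, row $j$ of (A.9) gives
$$2S_{jj}\zeta\le(1-S_{jj}^2+\zeta^2)\|d\|_{\max}\le3R_{jj}\|d\|_{\max}.$$
Hence $\|d\|_{\max}\succeq\Lambda$, and $\operatorname{var}\widehat\sigma(T_a,T_a)\succeq\Lambda^2/n$ for some $a$.

By (F4) and $\|A\|_{\rm op}\le C$, the integrated variance is at least $cN^{-2}\sum_{a,b}\operatorname{var}\widehat\sigma(T_a,T_b)$. Both lower bounds follow. □

**Proof of Corollary 4.1.** The claim for the mean follows from Theorem 3.3 and the variance bound in the proof of Theorem 3.1.

If $\rho_\infty$ is neither 1 nor one of the $\rho_k$, then $\Lambda$ is bounded. If $J$ is the largest integer below $\rho_kN$ and $\nu=0$, then $\Lambda\simeq N^{m-1}\gg N$. So every $\rho_k$, $k\ge1$, is inadmissible. Since $\rho_k\to1$, a diagonal sequence shows that 1 is inadmissible too.

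For (b), we always have $\eta\succeq N^{1-m}$, and the numbers $2/3-J/N$ form a progression with step $1/N$. Hence $\max_J\Lambda\simeq\min(\nu^{-1/2},N^{m-1})$, and Theorem 4.1 applies. □

### A.3. Technical lemmas

Assumption 2 is in force throughout. In Lemmas A.5–A.7, $\delta>0$ is sufficiently small.

**Lemma A.1.** *We have $A'A+P\simeq I$. This remains true if any one row of $A$ is deleted.*

**Proof.** The upper bound is clear. Take a window of a fixed number of knot intervals, long enough to contain $q+1$ design points. Suppose that the $q$th differences of the coefficients active in the window vanish. Then the spline is a polynomial of degree below $q$ there. If it also vanishes at $q$ design points, all these coefficients are zero. The design points are separated, so compactness gives a uniform lower bound for the local quadratic form. Summing over windows proves the lemma. □

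**Lemma A.2.** *Let $\rho$ be bounded away from 1.*

*(a) If $\rho>1$, then $AA'\succeq I$, and each $\mathbf e_j$ equals $Au$ for some $u$ with $\|u\|_1\le C$.*

*(b) If $\rho<1$, then $A'A\succeq I$. For $j\le(N+1)/2$, we have $\pi_j=0$ if $j<j_0$, $\pi_j\simeq\eta$ if $j=j_0$, and $\pi_j\simeq1$ if $j>j_0$. If $\rho\ge2/5$, then*
$$(I-\Pi)\mathbf e_{j_0}=-\Big(\frac{j_0-x_{j_0+1}}{j_0-x_{j_0}}\Big)^{m-1}(I-\Pi)\mathbf e_{j_0+1}.\tag{A.12}$$

**Proof.** (a) Of any two consecutive integers, one is at distance at least $c$ from the lattice $\{x_i:i\in\mathbb Z\}$. Choose such integers $a<x_j<b$. We can take $b-a$ bounded, but so large that $(a,b)$ contains $h\le b-a-m+1$ lattice points $y_1<\cdots<y_h$. The integers
$$k_i=\max\{\lfloor y_i\rfloor+1,\ a+m+i-1\}$$
increase strictly, lie in $[a+m,b]$, and satisfy $0<k_i-y_i<m$. By (F1), some spline supported in $[a,b]$ equals 1 at $x_j$ and 0 at all other lattice points. By compactness its coefficients can be taken bounded. Thus $A$ has a right inverse with bounded absolute row and column sums, which proves (a).

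(b) Consider an open window $(a,a+W)$ with integer ends. By (F1) and Hall's marriage theorem, a set of points in the window determines the spline there if it contains:

- at least $W+m-1$ points in all;
- at least $l$ points in each of $(a,a+l)$ and $(a+W-l,a+W)$, for $1\le l\le W$;
- at least $l-m+1$ points in every other open subinterval of length $l$ with integer ends.

An open interval of integer length $l$ contains at least $l$ lattice points. It contains at least $l+m$ once $l\ge W_0$, for a fixed integer $W_0$. Take $W=2W_0+1$. Then the three conditions hold in every window. The smallest eigenvalue of the local Gram matrix is positive and lower semicontinuous in $\rho$ and the offset of the lattice. It is therefore bounded below, and $A'A\succeq I$.

Now delete $x_j$. If the three conditions still hold in a window containing $x_j$, over a compact set of parameters, then $g_\theta(x_j)^2\preceq\sum_{i\ne j}g_\theta(x_i)^2$. This means $\pi_j\simeq1$. For $x_j\ge W_0$, the window with $a=\lfloor x_j\rfloor-W_0$ works. For $x_j<W_0$, take $a=0$. Only the intervals $(0,l)$ can then fail, and
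$$x_{l+1}<l\iff\rho<\rho_l.$$
So $(0,l)$ either has a spare point or contains exactly $x_1,\ldots,x_l$. It follows that the conditions hold for $j>j_0$ on the closed range $\rho_{j_0-1}\le\rho\le\rho_{j_0}$. They also hold for $j=j_0=1$ when $\rho\le2/5$, in which case $\eta\simeq1$.

Since $x_{j_0}\ge j_0-1$, the first $j_0-1$ columns of $A$ are supported on the first $j_0-1$ rows. They are independent, so they span $\mathbf e_1,\ldots,\mathbf e_{j_0-1}$. Thus $\pi_j=0$ for $j<j_0$.

If $\rho\ge2/5$, then $x_{j_0+2}\ge j_0$. Modulo the same unit vectors, column $j_0$ is
$$M(j_0-x_{j_0})\mathbf e_{j_0}+M(j_0-x_{j_0+1})\mathbf e_{j_0+1}.$$
Apply $I-\Pi$ and use $M(x)=x^{m-1}/(m-1)!$ on $[0,1]$. This gives (A.12). Finally, $j_0-x_{j_0+1}=(j_0+1/2)(\rho_{j_0}-\rho)$ and $\rho<j_0-x_{j_0}\le1$, so $\pi_{j_0}\simeq\eta$. □

**Lemma A.3.** *If $|\rho-1|+\nu$ is bounded away from zero, then $L$ and $\nu H^{-1}$ have bounded absolute row and column sums. If $\rho\le1-c$, so does $(A'A)^{-1}A'$.*

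**Proof.** If $\rho\le1-c$ or $\nu\ge c$, then $H\simeq I$ by Lemmas A.1 and A.2, and (F2) applies. This includes $\nu=0$ when $\rho\le1-c$.

If $\rho\ge1+c$, consider the system
$$P\theta+A'w=f,\qquad A\theta-\nu w=y.$$
Its solution has $\theta=\nu H^{-1}f+Ly$. Lemmas A.2(a) and A.1 give
$$\|w\|_2\preceq\|f\|_2+\|D\theta\|_2,\qquad\|\theta\|_2\preceq\|y\|_2+\|w\|_2+\|D\theta\|_2.$$
Also $\|D\theta\|_2^2+\nu\|w\|_2^2=\theta'f-w'y$. Together these imply $\|\theta\|_2+\|w\|_2\preceq\|f\|_2+\|y\|_2$, uniformly in $\nu$. The system is banded when the unknowns $\theta_k$ and $w_j$ are ordered by their positions $k$ and $x_j$. Hence (F2) applies again. □

**Lemma A.4.** *The function $r$ is continuously differentiable, $r'>0$ and $r(v_*)=1$. For real $v$, the nonzero zeros of $Z(v,\cdot)$ are simple. They are the numbers $-r(v+i)$ with $i\in\mathbb Z$ and $0<v+i<m-1$. For $|t|\le1/2$ and $|\xi|\le\pi$,*
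$$|Z(v_*+t,-e^{\mathrm i\xi})|^2=b_1^2t^2+b_2^2\xi^2+O(|t|^3+|\xi|^3),\tag{A.13}$$
*where $b_1=\partial_vZ(v_*,-1)\ne0$ and $b_2=\partial_zZ(v_*,-1)\ne0$. The left side of (A.13) is $\simeq t^2+\xi^2$.*

**Proof.** The description of the zeros follows from (F3) and $Z(v+1,z)=Z(v,z)/z$. The same identity shows that $r$ is continuous at the integers and that $r(0+)=0$.

Indicate the order by a subscript. The B-spline recurrences give
$$\partial_vZ_m=(1-z)Z_{m-1},\qquad(m-1)Z_m=\{v+(m-1-v)z\}Z_{m-1}+z(1-z)\partial_zZ_{m-1}.$$
A common negative zero of $Z_m$ and $\partial_vZ_m$ would be a double zero of $Z_{m-1}$, contrary to (F3). By the implicit function theorem, $r'$ is continuous and nonzero, and so it is positive.

The symmetry $M(m-x)=M(x)$ gives $r(m-1-v)=1/r(v)$, and hence $r(v_*)=1$. Since $m\ge3$, $Z$ has Lipschitz first derivatives, and Taylor's formula gives (A.13). The last claim holds because $t=\xi=0$ is the only zero in the stated range. □

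**Lemma A.5.** *There is $\gamma>0$ with the following property. Let $v,u\in[1/3,m-4/3]$, with $|v-u|\le2/3$ and $v\equiv v_k\pmod1$. Then, for every sequence $\theta$,*
$$|\theta_{k+1}+r(v)\theta_k|\preceq\sum_{|i|\le\ell}\frac{e^{-\gamma|i|}}{r(u)^i}\,|g_\theta(k+\rho(i-v))|+\delta\sum_{|i|\le2\ell}\frac{e^{-\gamma|i|}}{r(u)^i}\,|\theta_{k+i}|.$$
*The arguments of $g_\theta$ belong to the lattice $\{x_j\}$. If $v\le1$, the terms with $i<0$ may be omitted from the first sum.*

**Proof.** Set $r=0$ to the left of its domain and $r=\infty$ to the right. By Lemma A.4, there is an expansion
$$\frac{z+r(v)}{Z(v,z)}=\sum_iU_iz^i,\qquad r(v-1)<|z|<r(v+1).$$
The circle $|z|=r(u)$ lies inside this annulus with a uniform margin. Hence $|U_i|\preceq e^{-2\gamma|i|}r(u)^{-i}$ for some $\gamma>0$. If $v\le1$, the function is analytic in the whole disc, and $U_i=0$ for $i<0$.

By (A.1), the sum $\sum_{|i|\le\ell}U_ig_\theta(k+i-v)$ equals $\theta_{k+1}+r(v)\theta_k$, apart from terms in $\theta_{k+i}$ with $\big||i|-\ell\big|\le m$. The coefficients of those terms are $O\{e^{-2\gamma|i|}r(u)^{-i}\}$, which is $O\{\delta e^{-\gamma|i|}r(u)^{-i}\}$. Moving the argument from $k+i-v$ to $k+\rho(i-v)$ changes $g_\theta$ by at most
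$$C\delta(1+|i|)\max_{|h-i|\le m}|\theta_{k+h}|.$$
Summing these errors proves the inequality. The claim about the lattice follows from (A.1). □

**Lemma A.6.** *For $k\in\mathbb Z$, let $u^\circ$ be a point of $v_*+1/2+\mathbb Z$ nearest to $v_k$. Let $k^\circ$ minimize $|v_{k^\circ}-u^\circ|$.*

*(a) Suppose that $|\theta_{i+1}+r(v)\theta_i|\le h_i$ for all $i$ between $k$ and $k^\circ$ inclusive, and all $v\equiv v_i\pmod1$ with $|v-v_*|\le2/3$. Then, summing over these $i$,*
$$|\theta_k|\preceq\sum_ie^{-c\delta(i-k)^2}h_i.$$

*(b) For finitely supported $\theta$, $\|\mathbb A\theta\|_2^2\succeq\delta\|\theta\|_2^2$.*

**Proof.** (a) At $i=k^\circ$ two values of $v$ are allowed, one near each of $v_*\pm1/2$. Subtracting the two expressions gives $|\theta_{k^\circ}|\preceq h_{k^\circ}$.

If $k<k^\circ$, use $v=v_i-u^\circ+v_*+1/2\ge v_*+(i-k)\delta$. Then $r(v)\ge e^{c\delta(i-k)}$. Iterate $|\theta_i|\le(|\theta_{i+1}|+h_i)/r(v)$ from $k^\circ$ down to $k$.

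If $k>k^\circ$, use $v=v_i-u^\circ+v_*-1/2\le v_*-(k-i)\delta$. Then $r(v)\le e^{-c\delta(k-i)}$. Iterate $|\theta_{i+1}|\le r(v)|\theta_i|+h_i$ from $k^\circ$ up to $k$. In both cases the products give the stated weights.

(b) Lemma A.5 with $u=v_*$ gives the hypothesis of (a) for all $k$, with $\|h\|_2\preceq\|\mathbb A\theta\|_2+\delta\|\theta\|_2$. By Young's inequality,
$$\|\theta\|_2\preceq\delta^{-1/2}\|\mathbb A\theta\|_2+\delta^{1/2}\|\theta\|_2.$$
The last term can be absorbed. □

**Lemma A.7.** *If $K\le N$ and $\delta\le\tau\le4$, then $\operatorname{tr}(GF_\tau^{-1})=J\{a_m\log(1/\tau)+O(1)\}$.*

**Proof.** Let $\mathbb F=\mathbb A'\mathbb A+\tau I$ on $\ell_2(\mathbb Z)$. It is banded, and $F_\tau$ is its block with indices $1,\ldots,K$. By the Schur complement formula, the same block of $\mathbb F^{-1}$ differs from $F_\tau^{-1}$ by a matrix of bounded rank and norm at most $1/\tau\le J$. It therefore suffices to evaluate $\int_0^J\Psi(x)\,dx$, where $b(x)=\{M(k-x)\}_{k\in\mathbb Z}$ and
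$$\Psi(x)=b(x)'\mathbb F^{-1}b(x)=\sup_\theta\frac{g_\theta(x)^2}{\theta'\mathbb F\theta}=\sup_\theta\{2g_\theta(x)-\theta'\mathbb F\theta\}.$$

Fix $x\in[k-1,k]$. Choose $v=v_*+t\equiv v_k\pmod1$ with $|t|\le1/2$, and put $\omega=(t^2+\tau)^{1/2}$. Translate $k$ to 0. By (A.1), the lattice becomes $\{\rho(i-v):i\in\mathbb Z\}$. Let $\mathbb A_0\theta=\{g_\theta(i-v)\}_i$, a convolution operator with symbol $Z(v,\cdot)$. Let $\mathcal W$ denote multiplication by $1+|i|$. We have
$$g_\theta(i-v)-g_\theta(\rho(i-v))=(i-v)\int_\rho^1g_\theta'(a(i-v))\,da.$$
For each $a$, the points $a(i-v)$ are $1/2$-separated, so
$$\|(\mathbb A-\mathbb A_0)\theta\|_2\preceq\delta\|\mathcal W\theta\|_2,\qquad\|\mathcal W^{-1}(\mathbb A-\mathbb A_0)\theta\|_2\preceq\delta\|\theta\|_2.\tag{A.14}$$

Put $u=(\mathbb A_0'\mathbb A_0+\tau I)^{-1}b(x)$, $w=\mathbb A_0u$ and $\Psi_0=g_u(x)=\|w\|_2^2+\tau\|u\|_2^2$. By Lemma A.4, the symbol of $\mathbb A_0'\mathbb A_0+\tau I$ at $-e^{\mathrm i\xi}$ is $\simeq\omega^2+\xi^2$. The Fourier transform of $w$ and its derivative are thus $O\{(\omega^2+\xi^2)^{-1}\}$. Those of $u$ are $O\{(\omega^2+\xi^2)^{-3/2}\}$. Parseval's identity gives
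$$\Psi_0\preceq\omega^{-1},\qquad\|\mathcal Ww\|_2\preceq\omega^{-3/2},\qquad\|\mathcal Wu\|_2\preceq\omega^{-5/2}.$$

For every $\theta$, $g_\theta(x)=w'\mathbb A_0\theta+\tau u'\theta$. Using (A.14) and $\delta\le\tau\le\omega^2$, we obtain
$$\Psi^{1/2}\le\Psi_0^{1/2}+C\tau^{1/2}\omega^{-3/2},\qquad(u'\mathbb Fu)^{1/2}\le\Psi_0^{1/2}+C\tau^{1/2}\omega^{-3/2}.$$
Since also $\Psi\ge2\Psi_0-u'\mathbb Fu$, it follows that $|\Psi-\Psi_0|\preceq\tau^{1/2}\omega^{-2}$.

The integral of $\Psi_0$ over the knot interval is $\Phi(v_k)$, where
$$\Phi(v)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\psi(\xi)\,d\xi}{|Z(v,-e^{\mathrm i\xi})|^2+\tau},\qquad\psi(\xi)=\int_0^1|Z(y,-e^{\mathrm i\xi})|^2\,dy.$$
Both $\Phi$ and $\tau^{1/2}\omega^{-2}$ are 1-periodic in $v$, with Lipschitz constants $O(1/\tau)$. The second has integral $O(1)$ over a period. The points $v_1,\ldots,v_J$ form a grid of mesh $\delta\le\tau$ on an interval of integer length $N-J$. Hence
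$$\frac1J\int_0^J\Psi(x)\,dx=\int_0^1\Phi(v)\,dv+O(1).$$
By (A.13) and polar coordinates in $(b_1t,b_2\xi)$,
$$\int_0^1\Phi(v)\,dv=\frac{\psi(0)}{2|b_1b_2|}\log\frac1\tau+O(1)=a_m\log\frac1\tau+O(1).\qquad\square$$

## References

[1] Aldroubi, A. and Gröchenig, K. (2000). Beurling–Landau-type theorems for non-uniform sampling in shift invariant spline spaces. *J. Fourier Anal. Appl.* **6** 93–103.

[2] Belkin, M., Hsu, D., Ma, S. and Mandal, S. (2019). Reconciling modern machine-learning practice and the classical bias–variance trade-off. *Proc. Natl. Acad. Sci. USA* **116** 15849–15854.

[3] Berger, M. and Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

[4] Borichev, A., Gröchenig, K. and Lyubarskii, Yu. (2010). Frame constants of Gabor frames near the critical density. *J. Math. Pures Appl.* **94** 170–182.

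[5] Cai, T.T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* **39** 2330–2355.

[6] Claeskens, G., Krivobokova, T. and Opsomer, J.D. (2009). Asymptotic properties of penalized spline estimators. *Biometrika* **96** 529–544.

[7] Coppersmith, D. and Rivlin, T.J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* **23** 970–983.

[8] de Boor, C. (2001). *A Practical Guide to Splines*, revised ed. New York: Springer.

[9] Demko, S., Moss, W.F. and Smith, P.W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43** 491–499.

[10] Eilers, P.H.C. and Marx, B.D. (1996). Flexible smoothing with B-splines and penalties. *Statist. Sci.* **11** 89–121.

[11] Huang, J.Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: Rates of convergence. *Ann. Statist.* **49** 3383–3407.

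[12] Janson, S. (2013). Euler–Frobenius numbers and rounding. arXiv:1305.3512.

[13] Kloos, T. and Stöckler, J. (2014). Zak transforms and Gabor frames of totally positive functions and exponential B-splines. *J. Approx. Theory* **184** 209–237. arXiv:1311.7359.

[14] Schoenberg, I.J. (1973). *Cardinal Spline Interpolation*. Philadelphia: SIAM.

[15] Trefethen, L.N. and Chapman, S.J. (2004). Wave packet pseudomodes of twisted Toeplitz matrices. *Comm. Pure Appl. Math.* **57** 1233–1264.

[16] Xiao, L. (2019). Asymptotic theory of penalized splines. *Electron. J. Stat.* **13** 747–794.

[17] Xiao, L. (2020). Asymptotic properties of penalized splines for functional data. *Bernoulli* **26** 2847–2875.

[18] Xiao, L., Li, Y. and Ruppert, D. (2013). Fast bivariate P-splines: The sandwich smoother. *J. R. Stat. Soc. Ser. B* **75** 577–599.

[19] Yates, F. (1933). The analysis of replicated experiments when the field results are incomplete. *Empire J. Exp. Agric.* **1** 129–142.

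[20] Zhou, S., Shen, X. and Wolfe, D.A. (1998). Local asymptotics for regression splines and confidence regions. *Ann. Statist.* **26** 1760–1782.
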